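# Smooth Scalarization without Interior Points and the Role of Odd Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how smooth a scalarization of a nonconvex multiobjective problem can be when the ordering cone may have empty interior. Call a pointed closed convex cone in a separable reflexive space $C^k$-scalarizing if, on every nonempty closed set that is quasibounded from below, some strictly increasing $C^k$ function attains its minimum. Such a minimizer is a Pareto point. We prove that the positive cone of an infinite-dimensional separable space $L^p$, $1<p<\infty$, is $C^k$-scalarizing exactly when $k<p$ or $p$ is an odd integer. For odd $p$ polynomials suffice. If $p$ is not odd and $k\ge p$, then an arbitrary cone in $L^p$ is $C^k$-scalarizing only when linear functionals already suffice. Finally, a separable reflexive space contains a cone for which $C^\infty$ functions succeed and linear ones fail if and only if it contains a complemented copy of $\ell^j$ for some odd $j\ge3$.

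2020 Mathematics Subject Classification. 90C29, 90C48, 49J53, 46B20, 46B40.

Key words. Set-valued optimization, Pareto optimality, scalarization, ordering cones with empty interior, variational principles, increasing polynomials.

## 1. Introduction

This paper concerns the scalarization of the problem

$$\text{(CP)}\qquad \text{minimize}\quad F(x)\quad\text{subject to}\quad x\in\Omega,$$

where $F:X\rightrightarrows Z$ is a set-valued mapping between real Banach spaces and $\Omega\subset X$. The space $Z$ is ordered by a pointed closed convex cone $\Theta\ne\{0\}$. A point $\bar z$ of a set $A\subset Z$ is *Pareto minimal* if $A\cap(\bar z-\Theta)=\{\bar z\}$. A feasible pair $(\bar x,\bar z)$ is a *minimizer* of (CP) if $\bar z$ is Pareto minimal in $F(\Omega)$.

A function $u:Z\to\mathbb R$ is *increasing* if $u(z+\theta)\ge u(z)$ for all $z\in Z$ and $\theta\in\Theta$. It is *strictly increasing* if this inequality is strict for $\theta\neq0$. In the latter case every solution of

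$$\text{(SP)}\qquad \text{minimize}\quad u(z)\quad\text{subject to}\quad z\in F(x),\ x\in\Omega$$

is a minimizer of (CP). Scalarization succeeds when $u$ can be chosen so that (SP) has a solution. Multiplier rules and higher-order methods require in addition that $u$ be smooth.

The standard nonconvex scalarizations, such as that of Gerth and Weidner [10], work best when $\operatorname{int}\Theta\ne\emptyset$. This excludes the positive cones of the infinite-dimensional spaces $\ell^p$ and $L^p$. For this reason Bao and Mordukhovich [2] advocate a dual-space approach, which dispenses with scalarization and relies on the extremal principle [17]. Their discussion leaves a basic question open: *does scalarization actually fail for these cones, and if so, at what order of smoothness?*

Following [2], call $A\subset Z$ *quasibounded from below* if $A\subset Q+\Theta$ for some bounded set $Q$. We say that $\Theta$ is *$C^k$-scalarizing* if on every nonempty closed set of this kind some strictly increasing $C^k$ function attains its minimum. *Linearly scalarizing* cones are defined in the same way with continuous linear functionals. For separable reflexive $Z$, standard arguments show that $\Theta$ is $C^1$-scalarizing exactly when it is normal, and linearly scalarizing exactly when its dual cone has nonempty interior. Our main results concern the orders $2\le k\le\infty$, where the answer depends on parity.

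- **(A)** Let $Z=L^p$ be separable and infinite-dimensional, with $1<p<\infty$. Its positive cone is $C^k$-scalarizing if and only if $k<p$ or $p$ is an odd integer. For odd $p$, polynomials of degree $p$ suffice.
- **(B)** If $p$ is not odd and $k\ge p$, then every $C^k$-scalarizing cone in such a space $L^p$ is linearly scalarizing. In particular, this holds in separable Hilbert spaces with $k=2$.
- **(C)** A separable reflexive space contains a cone that is $C^\infty$-scalarizing but not linearly scalarizing if and only if it contains a complemented copy of $\ell^j$ for some odd $j\ge3$.

Thus $L^2_+$ admits scalarizations with Lipschitzian gradient, but twice differentiable ones fail on a very simple set. In contrast, cubic polynomials always suffice for $L^3_+$.

Scalarizations that need no interior points have a long history. We mention the squared distance to a cone in Hilbert space [21], the oriented distance [22], and their use for multiplier rules [8]. Weighted power scalarizations are classical for finitely many objectives; see [12] and the recent paper [13]. Vector-valued smooth variational principles such as [9] address a different question, since they perturb the objective in the decision variable. We know of no earlier classification of ordering cones by the smoothness of their scalarizations.

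The closest results are in Banach space theory, and they have the *opposite* parity. By Kurzweil [14] and Bonic and Frampton [3], an infinite-dimensional $L^p$ has a $C^k$ bump function exactly when $k<p$ or $p$ is even. Deville [6] proved that an infinite-dimensional space with a $C^\infty$ bump contains $c_0$ or some $\ell^j$ with $j$ even. These theorems do not give (A)–(C): our positive result holds in spaces without smooth bumps, and our negative result holds in Hilbert space. We do borrow techniques from that theory, and we indicate them where they occur.

Section 2 collects the variational tools, and Section 3 treats linear and first-order scalarization. Section 4 constructs the scalarizations in (A). Section 5 proves (B) and completes (A). Section 6 proves (C), and Section 7 returns to problem (CP).

## 2. Tools of variational analysis

Throughout, $Z$ is a separable reflexive real Banach space with closed unit ball $\mathbb B$, and $\Theta\neq\{0\}$ is a pointed closed convex cone in $Z$. The word "cone" always has this meaning. Put

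$$\Sigma:=\{\theta\in\Theta\mid\|\theta\|=1\},\qquad \Theta^+:=\{z^*\in Z^*\mid\langle z^*,\theta\rangle\ge0\ \text{for all }\theta\in\Theta\}.$$

A functional is *strictly positive* if it is positive on $\Sigma$. The cone is *normal* if there is $\kappa$ with $\|\theta\|\le\kappa\|\theta+\theta'\|$ for all $\theta,\theta'\in\Theta$.

The symbol $L^p$ denotes a separable infinite-dimensional space $L^p(\mu)$, where $\mu$ is $\sigma$-finite and $1<p<\infty$. This includes $\ell^p$. We write $t_\pm:=\max\{\pm t,0\}$.

Derivatives are Fréchet derivatives, and polynomials are continuous. A function $u$ has a *Taylor expansion of order $k$* at $z$ if

$$u(z+h)=u(z)+P_1(h)+\dots+P_k(h)+o(\|h\|^k),$$

where each $P_i$ is an $i$-homogeneous polynomial. This holds whenever $u$ is $k$ times differentiable at $z$.

**Theorem 2.1 (Stegall's variational principle [18]).** *Let $D$ be a nonempty closed bounded subset of a Banach space with the Radon–Nikodým property. Let $f:D\to\mathbb R$ be lower semicontinuous and bounded from below. Then there are functionals $z^*$ of arbitrarily small norm such that $f+z^*$ has a strong minimum on $D$, that is, a minimizer to which every minimizing sequence converges.*

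Reflexive spaces, $\ell^1$, and finite direct sums of such spaces have the Radon–Nikodým property.

The next lemma is the construction of Borwein and Preiss [4] in the gauge form of Li and Shi [15]. We give the proof because one of our gauges vanishes off the diagonal.

**Lemma 2.2 (Borwein–Preiss scheme).** *Let $A\subset Z$ be nonempty and closed. Let $f:A\to\mathbb R$ be continuous and bounded from below, with bounded sublevel sets. Let $\rho:A\times A\to[0,\infty)$ be continuous in its first variable, with $\rho(y,y)=0$. Assume that every bounded sequence in $A$ satisfying*

$$\rho(y_m,y_n)\le4^{-n}\quad\text{for all }m>n\tag{1}$$

*converges. Then $f+\sum_{n\ge1}2^{-n}\rho(\cdot,y_n)$ attains its minimum on $A$ for some bounded sequence $\{y_n\}\subset A$.*

*Proof.* Put $A_0:=A$ and $f_0:=f$. Choose $y_n\in A_{n-1}$ with

$$c_n:=f_{n-1}(y_n)\le\inf_{A_{n-1}}f_{n-1}+8^{-n},$$

and define

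$$f_n:=f_{n-1}+2^{-n}\rho(\cdot,y_n),\qquad A_n:=\{z\in A_{n-1}\mid f_n(z)\le c_n\}.$$

The sets $A_n$ are closed and nested, $y_n\in A_n$, and $A_1$ is bounded. The numbers $c_n$ decrease to a finite limit $c$. Every $z\in A_n$ satisfies $\rho(z,y_n)\le4^{-n}$. Hence (1) holds, and $y_n\to\bar z\in\bigcap_nA_n$.

Let $f_\infty:=\lim f_n$, so that $f_\infty(\bar z)\le c$. If $z\in A_{n-1}\setminus A_n$, then $f_\infty(z)>c_n\ge c$. If $z$ lies in every $A_n$, then $f_\infty(z)\ge c_n-8^{-n}$ for all $n$. Thus $\bar z$ minimizes $f_\infty$ on $A$. ■

The following facts about cones are classical.

**Lemma 2.3 (Cones in separable reflexive spaces).**

(i) *There is a strictly positive functional $z_0^*$.*

(ii) *One has $\operatorname{int}\Theta^+=\emptyset$ if and only if $\Sigma$ contains a weakly null sequence.*

(iii) *If $\Theta$ is normal, then every bounded monotone sequence converges. If $\Theta$ is not normal, then some nonempty closed bounded set has no Pareto minimal point.*

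*Proof.* (i) Take $z_0^*:=\sum2^{-n}z_n^*$, where $\{z_n^*\}$ is dense in the unit ball of $\Theta^+$. This functional is strictly positive by pointedness and separation.

(ii) A functional is interior to $\Theta^+$ exactly when its infimum over $\Sigma$ is positive. No such functional exists if $\Sigma$ contains a weakly null sequence. Conversely, if none exists, then $0$ lies in the weakly compact set $\overline{\operatorname{co}}\,\Sigma$. It is an extreme point of that set because $\Theta$ is pointed. By Milman's theorem, $0$ lies in the weak closure of $\Sigma$. The weak topology of $\mathbb B$ is metrizable, so we obtain a sequence.

(iii) Let $\Theta$ be normal, and let $z$ be a weak cluster point of a bounded increasing sequence $\{z_n\}$. Then $z-z_n\in\Theta$ for all $n$. Given $\varepsilon>0$, some convex combination $y$ of $z_1,\dots,z_N$ satisfies $\|z-y\|<\varepsilon$. For $n\ge N$, both terms of $z-y=(z-z_n)+(z_n-y)$ lie in $\Theta$. Hence $\|z-z_n\|\le\kappa\varepsilon$. Decreasing sequences are handled by changing signs.

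If $\Theta$ is not normal, choose $\theta_n\in\Sigma$ and $\theta_n'\in\Theta$ with $\|\theta_n+\theta_n'\|\le2^{-n}$. By pointedness, $\{\theta_n\}$ has no convergent subsequence. Therefore

$$y_n:=\theta_n+\sum_{i<n}(\theta_i+\theta_i')$$

is a bounded, strictly increasing sequence with no convergent subsequence. The set $\{-y_n\mid n\in\mathbb N\}$ is as required. ■

We fix a strictly positive functional $z_0^*$ for the rest of the paper.

## 3. Scalarizing cones

**Definition 3.1 (Scalarizing cones).** Let $k\in\mathbb N\cup\{\infty\}$. The cone $\Theta$ is *$C^k$-scalarizing* if for every nonempty closed set $A\subset Z$ that is quasibounded from below, some strictly increasing function $u\in C^k(Z)$ attains its minimum on $A$. It is *linearly scalarizing* if $u$ can always be chosen in $Z^*$.

The function $u$ may depend on $A$. Taking $A=\Sigma$, we see that a $C^k$-scalarizing cone admits an increasing $C^k$ function with the *gap property*

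$$\inf_{\theta\in\Sigma}u(\theta)>u(0).\tag{2}$$

All our negative results use bounded sets. The characterizations below therefore remain valid if only bounded sets are allowed in Definition 3.1.

We first settle the two extreme cases. The argument combines the tools of Section 2 with the squared distance function used in [21].

**Theorem 3.2 (Linear and first-order scalarization).**

(i) *$\Theta$ is linearly scalarizing if and only if $\operatorname{int}\Theta^+\ne\emptyset$.*

(ii) *$\Theta$ is $C^1$-scalarizing if and only if it is normal. In a Hilbert space the scalarizing function can then be chosen with Lipschitzian gradient.*

*Proof.* (i) Necessity follows from (2). For sufficiency, take $z_1^*$ with $\langle z_1^*,\theta\rangle\ge2\|\theta\|$ on $\Theta$. Every $z^*$ with $\|z^*-z_1^*\|\le1$ is strictly positive and satisfies $\langle z^*,z\rangle\ge\|z\|-C$ on $A$, with $C$ independent of $z^*$. Minimizing any of these functionals on $A$ thus reduces to minimizing it on one fixed set $A\cap R\mathbb B$. Theorem 2.1 now applies.

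(ii) Necessity follows from Lemma 2.3(iii). For sufficiency, give $Z$ an equivalent Fréchet differentiable norm [7], and put $d(z):=\operatorname{dist}(z,-\Theta)$. This function is convex and increasing.

If $-\theta$ is a nearest point to $z$ in $-\Theta$, then the differentiable function $\|\cdot+\theta\|^2$ majorizes $d^2$ and agrees with it at $z$. Hence the convex function $d^2$ is everywhere differentiable, and so it is $C^1$. Its derivative is bounded on bounded sets, and it is Lipschitzian for a Hilbert norm.

By normality, $d(z)\ge\kappa^{-1}\|z\|-C$ on $A$. We apply Lemma 2.2 to

$$f:=z_0^*+d^2,\qquad\rho(z,y):=d(z-y)^2.$$

Condition (1) gives $y_{n+1}=y_n-\theta_n+e_n$ with $\theta_n\in\Theta$ and $\|e_n\|\le2^{-n}$. The sequence $y_n-\sum_{i<n}e_i$ is then bounded and decreasing, so $\{y_n\}$ converges by Lemma 2.3(iii). The function produced by Lemma 2.2 has all the required properties. ■

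## 4. Polynomial scalarization in Lebesgue spaces

The proof of Theorem 3.2(ii) uses a smooth nonnegative gauge. In $L^3$ there is not even a $C^3$ bump function, so a different device is needed. We use a nonsmooth gauge whose nonsmooth part is independent of its second argument. That part can then be cancelled in advance.

Fix $p>1$, and define

$$\sigma(s):=|s|^{p-1}s,\qquad\beta:=(2/3)^{p-1},\qquad b(s):=\beta s_+^p-2^ps_-^p.$$

Note that $\sigma(s)=s^p$ when $p$ is an odd integer.

**Lemma 4.1 (An order-compatible gauge).** *Let*

$$r(s,t):=\sigma\Big(s-\frac{t_+}3\Big)+p(2^p-1)t_-^{p-1}s+\gamma(t)-b(s),$$

*where*

$$\gamma(t):=2^{p-1}(t_+/3)^p+(p-1)(2^p-1)t_-^p.$$

*Then $r(s,t)\ge0$, with equality exactly when $s=t$. Moreover, for every $\varepsilon>0$ there is $C_\varepsilon$ such that*

$$|s-t|^p\le\varepsilon(|s|^p+|t|^p)+C_\varepsilon r(s,t)\quad\text{for all }s,t\in\mathbb R.\tag{3}$$

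*Proof.* The function

$$G(s):=\sigma(s)-b(s)=(1-\beta)s_+^p+(2^p-1)s_-^p$$

is differentiable and strictly convex. For $t\le0$ we have $r(s,t)=G(s)-G(t)-G'(t)(s-t)$, which proves the first assertion in this case.

Now let $t>0$ and put $a:=t/3$. Then $r(s,t)=\sigma(s-a)+2^{p-1}a^p-b(s)$. There are three cases.

- If $s\ge a$, apply strict convexity of the $p$th power to $s=\frac23\cdot\frac32(s-a)+\frac13\cdot3a$. This gives $\beta s^p\le(s-a)^p+2^{p-1}a^p$, with equality exactly when $s=3a=t$.
- If $0\le s<a$, then $(a-s)^p\le a^p-s^p$. Hence $r(s,t)\ge(1-\beta)s^p+(2^{p-1}-1)a^p>0$.
- If $s<0$, then $(a+|s|)^p\le2^{p-1}(a^p+|s|^p)$. Hence $r(s,t)\ge2^{p-1}|s|^p>0$.

Finally, $r$ is continuous and positively homogeneous of degree $p$. It is bounded away from zero on the compact set where $|s|^p+|t|^p=1$ and $|s-t|^p\ge\varepsilon$. This yields (3). ■

**Theorem 4.2 (Scalarization by signed powers).** *Let $\Theta=L^p_+$, and let $A\subset L^p$ be nonempty, closed, and quasibounded from below. Then there are a strictly positive functional $w$ and a bounded sequence $\{a_n\}\subset L^p_+$ such that*

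$$u(z):=\langle w,z\rangle+\sum_{n\ge1}2^{-n}\int\sigma(z-a_n)\,d\mu\tag{4}$$

*attains its minimum on $A$. This function is strictly increasing, has a strictly positive derivative at every point, and is $C^k$ for every integer $k<p$. If $p$ is an odd integer, it is a polynomial of degree $p$.*

*Proof.* Put

$$f(z):=\langle z_0^*,z\rangle+\int b(z)\,d\mu,\qquad\rho(z,y):=\int r(z,y)\,d\mu.$$

Quasiboundedness implies that $\|z_-\|$ is bounded on $A$. Since $p>1$, the function $f$ is bounded from below on $A$ and has bounded sublevel sets there. Integrating (3) shows that every bounded sequence satisfying (1) is a Cauchy sequence.

Lemma 2.2 provides a bounded sequence $\{y_n\}$ such that $f+\sum2^{-n}\rho(\cdot,y_n)$ attains its minimum on $A$. Because $\sum2^{-n}=1$, the terms $\int b(z)\,d\mu$ cancel. Up to an additive constant, the remaining function is (4) with

$$a_n:=\frac{(y_n)_+}3,\qquad w:=z_0^*+p(2^p-1)\sum_{n\ge1}2^{-n}(y_n)_-^{p-1}.$$

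For an integer $i<p$, the derivative $\sigma^{(i)}$ is continuous and positively homogeneous of degree $p-i$. Thus $z\mapsto\sigma^{(i)}(z)$ is continuous from $L^p$ to $L^{p/(p-i)}$ and bounded on bounded sets. By Hölder's inequality, as for the $p$th power of the norm [3, 7], the functional $\int\sigma(z)\,d\mu$ is $C^k$ for $k<p$, and its derivatives are bounded on bounded sets. The series in (4) can therefore be differentiated termwise. In particular,

$$\nabla u(z)=w+p\sum_{n\ge1}2^{-n}|z-a_n|^{p-1}$$

is strictly positive. For odd $p$, expanding $(z-a_n)^p$ shows that $u$ is a polynomial of degree $p$. ■

## 5. Obstructions to higher-order scalarization

Let $\{\theta_n\}\subset\Sigma$ be weakly null, and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. Define the *degree* $j$ of the sequence to be the least $i$ such that $\lim_{\mathcal U}P(\theta_n)\ne0$ for some $i$-homogeneous polynomial $P$. Put $j=\infty$ if there is no such $i$. Weak convergence gives $j\ge2$. Also put

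$$\lambda(L):=\lim_{n_1,\mathcal U}\cdots\lim_{n_L,\mathcal U}\|\theta_{n_1}+\dots+\theta_{n_L}\|.$$

The iterated limit is a limit along the product ultrafilter on $\mathbb N^L$. By weak lower semicontinuity of the norm, $\lambda$ is nondecreasing.

**Lemma 5.1 (Degree and parity).**

(i) *If $j<\infty$, then $\lambda(L)\ge cL^{1/j}$ for some $c>0$ and all $L$.*

(ii) *Let $u$ be increasing and have a Taylor expansion of order $k\le j$ at $z$, with terms $P_1,\dots,P_k$. Then $\lim_{\mathcal U}P_i(\theta_n)=0$ for all $i\le k$, except possibly when $i=j$ and $j$ is odd.*

*Proof.* (i) Take a $j$-homogeneous polynomial $P$ with $\lim_{\mathcal U}P(\theta_n)=1$. The mixed terms of $P(z+h)$ have degree less than $j$ in $h$. Hence $\lim_{\mathcal U}P(z+\theta_n)=P(z)+1$ for every $z$. Iterating gives $L\le\|P\|\lambda(L)^j$.

(ii) Only the case where $i=k=j$ is even needs proof. With $c:=\lim_{\mathcal U}P_j(\theta_n)$, we have

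$$\lim_{\mathcal U}u(z+t\theta_n)-u(z)=ct^j+o(|t|^j).$$

The left-hand side is nonnegative for $t>0$ and nonpositive for $t<0$. Since $j$ is even, $c=0$. ■

The next lemma adapts to cones the variational proof of Kurzweil's theorem; compare [7, Chapter V].

**Lemma 5.2 (Flatness excludes a gap).** *Let $\alpha,c>0$. Let $g:Z\to\mathbb R$ be continuous and bounded on bounded sets, with*

$$\lim_{\mathcal U}g(z+t\theta_n)\ge g(z)+ct^\alpha\quad\text{for all }z\in Z,\ t>0.\tag{5}$$

*Let $u$ be continuous and increasing, and suppose that at every $z$*

$$\lim_{\mathcal U}u(z+t\theta_n)=u(z)+o(t^\alpha)\quad\text{as }t\downarrow0.\tag{6}$$

*Then $\inf_\Sigma u=u(0)$.*

*Proof.* Otherwise $u\ge u(0)+3\delta$ on $\Sigma$ for some $\delta>0$. Choose $\varepsilon>0$ with $\varepsilon\sup_{\mathbb B}|g|<\delta$. By Theorem 2.1 there is $z^*$ with $\|z^*\|<\delta$ such that $u-\varepsilon g+z^*$ has a minimizer $z$ on $\Theta\cap\mathbb B$.

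This function is less than $u(0)+\delta$ at the origin and greater than $u(0)+\delta$ on $\Sigma$. Hence $\|z\|<1$, and $z+t\theta_n\in\Theta\cap\mathbb B$ for $0<t<1-\|z\|$. Minimality, (5), and (6) give $0\le o(t^\alpha)-\varepsilon ct^\alpha$, a contradiction. ■

**Theorem 5.3 (Reduction to linear scalarization).** *Suppose that $p$ is not an odd integer, and let $k\ge p$ be an integer. Let $\Theta$ be any cone in $L^p$ with $\operatorname{int}\Theta^+=\emptyset$. Then every increasing function $u$ with a Taylor expansion of order $k$ at each point satisfies*

$$\inf_{\theta\in\Sigma}u(\theta)=u(0).$$

*Consequently, a cone in $L^p$ is $C^k$-scalarizing, or $C^\infty$-scalarizing, if and only if it is linearly scalarizing.*

*Proof.* After an isometric change of density, we may assume that $\mu$ is a probability measure. Lemma 2.3(ii) provides a weakly null sequence $\{\theta_n\}\subset\Sigma$. In each case below we first pass to the indicated subsequence and then fix $\mathcal U$. Since $k\ge2$ and $j\ge2$, Lemma 5.1(ii) always gives (6) with $\alpha=2$.

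**Case 1:** $p\le2$. We use the inequality

$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2(p-1)\|y\|^2$$

from [1], with $x=z+t\theta_n/2$ and $y=t\theta_n/2$. Weak lower semicontinuity of the norm yields

$$\lim_{\mathcal U}\|z+t\theta_n\|^2\ge\|z\|^2+\frac{p-1}2t^2.$$

Lemma 5.2 applies with $g=\|\cdot\|^2$ and $\alpha=2$.

**Case 2:** $p>2$ and $\limsup\|\theta_n\|_{L^2}>0$. Pass to a subsequence whose $L^2$ norms are bounded away from zero. The quadratic polynomial $g(z):=\int z^2\,d\mu$ on $L^p$ then satisfies (5) with $\alpha=2$, so Lemma 5.2 applies again.

**Case 3:** $p>2$ and $\|\theta_n\|_{L^2}\to0$. Pass to a subsequence converging to zero almost everywhere. The Brezis–Lieb lemma [5] gives

$$\lim_n\|z+t\theta_n\|^p=\|z\|^p+t^p\quad\text{for all }z\in L^p,\ t>0.$$

Thus (5) holds with $g=\|\cdot\|^p$ and $\alpha=p$, and $\lambda(L)=L^{1/p}$. By Lemma 5.1(i), $j\ge p$.

Now use the Taylor expansion of order $\lceil p\rceil\le\min\{j,k\}$. If $p$ is not an integer, Lemma 5.1(ii) gives

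$$\lim_{\mathcal U}u(z+t\theta_n)-u(z)=O(t^{\lceil p\rceil})=o(t^p).$$

If $p$ is even, the same lemma shows that all terms through order $p$ vanish in the limit. So (6) holds with $\alpha=p$ in both cases, and Lemma 5.2 applies.

The last assertion follows from (2) and Theorem 3.2(i). ■

**Corollary 5.4 (Parity law).** *Let $k\in\mathbb N\cup\{\infty\}$. The cone $L^p_+$ is $C^k$-scalarizing if and only if $k<p$ or $p$ is an odd integer.*

*Proof.* Sufficiency is Theorem 4.2. For necessity, note that a normalized sequence of disjointly supported nonnegative functions is weakly null. Now apply Lemma 2.3(ii) and Theorem 5.3. ■

**Remark 5.5 (Interior points do not help).** In the Hilbert space $\mathbb R\times\ell^2$, the cone $\{(t,x)\mid t\ge\|x_-\|\}$ has nonempty interior. It contains the weakly null sequence $(0,e_n)$, so it is not $C^2$-scalarizing. A ray has empty interior and is linearly scalarizing. In Hilbert space the decisive interior is that of the dual cone.

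**Remark 5.6 (Comparison with a result of Wells).** Wells [20] used an orthant of $\ell^2$ to show that sets at positive distance cannot always be separated by a function with uniformly continuous second derivative. Theorem 5.3 assumes monotonicity instead of uniformity, and it needs no continuity of the highest derivative. Monotonicity is essential, since $\|\cdot\|^2$ has the gap property (2).

## 6. Infinitely smooth scalarization in reflexive spaces

We now show that odd exponents are responsible for every advantage of $C^\infty$ scalarization over linear scalarization. The next theorem is an ordered counterpart of Deville's theorem [6]. Deriving upper $\ell^N$ estimates from Taylor's formula is a standard method for bump functions [6, 7, 11]. Step 3 adapts Wells' argument on $c_0$ [19], and Step 5 uses the usual sign averaging for multilinear forms [11].

**Theorem 6.1 (Weakly null sequences in smooth cones).** *Suppose that some increasing $u\in C^\infty(Z)$ has the gap property* (2). *Then every weakly null sequence in $\Sigma$ has a subsequence that is equivalent to the unit vector basis of $\ell^j$, for some odd $j\ge3$, and whose closed span is complemented in $Z$.*

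*Proof.* Fix such a sequence $\{\theta_n\}$ and a free ultrafilter $\mathcal U$. Define $j$ and $\lambda$ as in Section 5.

**Step 1: a point with gaps at all small scales.** By Theorem 2.1 and (2), there is $z^*$ such that $v:=u+z^*$ has a strong minimum on $\Theta\cap\mathbb B$ at a point $z_0$ with $\|z_0\|<1$. Put $r_0:=1-\|z_0\|$. For $0<r\le r_0$, strong minimality gives

$$\omega(r):=\inf\{v(z_0+\theta)-v(z_0)\mid\theta\in\Theta,\ r\le\|\theta\|\le r_0\}>0.\tag{7}$$

**Step 2: upper estimates.** Call an integer $N$ *admissible* if $2\le N\le j$, or if $j$ is finite and even and $N=j+1$. For admissible $N$, Lemma 5.1(ii) gives

$$\lim_{\mathcal U}D^iv(z)[\theta_n,\dots,\theta_n]=0\quad\text{for all }z\in Z,\ 1\le i<N.$$

These limits are uniform on compact sets, because $D^iv$ is continuous and $\|\theta_n\|=1$.

Choose $r\in(0,r_0]$ and $C$ with $\|D^Nv\|\le C$ on $z_0+r\mathbb B$. Then choose $\eta>0$ and $\delta\in(0,r/2]$ such that

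$$N\eta+C\delta^N<\omega(r/2).$$

Select $n_1<n_2<\dots$ inductively so that

$$\big|D^iv(z)[\theta_{n_l},\dots,\theta_{n_l}]\big|\le\eta2^{-l}$$

whenever $1\le i<N$ and $z\in z_0+\sum_{h<l}[0,1]\theta_{n_h}$. At each stage the permitted indices form a member of $\mathcal U$.

Let $a=(a_l)$ be finitely supported and nonnegative, with $\|a\|_N\le\delta$. Put $x_l:=\sum_{h\le l}a_h\theta_{n_h}$, and suppose that $l$ is the first index with $\|x_l\|>r/2$. Then all the partial sums up to $x_l$ lie in $r\mathbb B$. Applying Taylor's formula to each increment gives

$$v(z_0+x_l)-v(z_0)\le N\eta+C\sum_ha_h^N<\omega(r/2),$$

contrary to (7). So every partial sum has norm at most $r/2$. By homogeneity, and by splitting $a$ into positive and negative parts, we obtain

$$\Big\|\sum_la_l\theta_{n_l}\Big\|\le\frac r\delta\|a\|_N\tag{8}$$

for all finitely supported real $a$. This holds for every permitted choice of indices. Therefore

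$$\lambda(L)=O(L^{1/N})\quad\text{for every admissible }N.\tag{9}$$

**Step 3: the degree is finite.** Suppose that $j=\infty$, so that (9) holds for all $N\ge2$. Fix $r\in(0,r_0]$ and $C$ such that $\|Du\|$ and $\|D^2u\|$ are at most $C$ on $z_0+r\mathbb B$.

Let $M\ge2$ be an integer, and put $K:=M^M$. There is $L$ with $\lambda(KL)\le2\lambda(L)$. Otherwise we would have $\lambda(K^i)\ge2^i$ for all $i$, contradicting (9) when $K^{1/N}<2$.

Consider the vectors

$$h_i:=\frac r{4\lambda(L)}\sum_{l=(i-1)L+1}^{iL}\theta_{n_l}\in\Theta,\qquad1\le i\le K.$$

Along the product ultrafilter, $\|h_i\|\to r/4$ and $\langle z^*,h_i\rangle\to0$. The limit of the norm of any subset sum of the $h_i$ is at most $r/2$. We may therefore fix the indices so that

$$\|h_i\|\ge r/5,\qquad|\langle z^*,h_i\rangle|\le\tfrac12\omega(r/5),\qquad\|h_E\|\le r,$$

where $h_E:=\sum_{i\in E}h_i$ and $E\subset\{1,\dots,K\}$ is arbitrary. By (7),

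$$u(z_0+h_i)-u(z_0)\ge\tfrac12\omega(r/5)\quad\text{for every }i.\tag{10}$$

Start with $x_0:=z_0$ and $E_0:=\{1,\dots,K\}$. For $l=1,\dots,M$, divide $E_{l-1}$ into $M$ parts of equal size. One of these parts, which we call $E_l$, satisfies

$$Du(x_{l-1})[h_{E_l}]\le\frac1MDu(x_{l-1})[h_{E_{l-1}}]\le\frac{Cr}M.$$

Put $x_l:=x_{l-1}+h_{E_l}/M$. All these points lie in $z_0+r\mathbb B$, so Taylor's formula gives

$$u(x_M)-u(z_0)\le\frac{C(r+r^2)}M.$$

The set $E_M$ consists of a single index $i$, and $x_M\in z_0+h_i+\Theta$. Since $u$ is increasing, the last estimate contradicts (10) for large $M$.

**Step 4: the degree is odd.** If $j$ were even, then $N=j+1$ would be admissible, and (9) would contradict Lemma 5.1(i). Hence $j$ is odd, and $j\ge3$.

**Step 5: a complemented subsequence.** Take a $j$-homogeneous polynomial $P$ with $\lim_{\mathcal U}P(\theta_n)=1$, and let $\check P$ be its symmetric $j$-linear form. Apply Step 2 with $N=j$, requiring also that $P(\theta_{n_l})\ge1/2$. Relabel this subsequence as $\{\theta_l\}$. By (8), the formula $Se_l:=\theta_l$ defines a bounded operator $S:\ell^j\to Z$.

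Put $z_l^*:=\check P(\theta_l,\dots,\theta_l,\cdot)$. We claim that $Tz:=(\langle z_l^*,z\rangle)_l$ defines a bounded operator $T:Z\to\ell^j$.

Fix $z$ and $L$. For $l\le L$, let $a_l:=|\langle z_l^*,z\rangle|$, and choose signs $s_l$ with $s_l\langle z_l^*,z\rangle=a_l$. Take independent uniform random signs $\epsilon_l^{(i)}$ for $1\le i\le j-2$, and put

$$\epsilon_l^{(j-1)}:=s_l\prod_{i=1}^{j-2}\epsilon_l^{(i)},\qquad x^{(i)}:=\sum_{l\le L}\epsilon_l^{(i)}a_l\theta_l.$$

Taking expectations removes all off-diagonal terms. Hence

$$\|a\|_j^j=\mathbb E\,\check P(x^{(1)},\dots,x^{(j-1)},z)\le\|\check P\|\,\|S\|^{j-1}\|a\|_j^{j-1}\|z\|.$$

The resulting bound on $\|a\|_j$ is independent of $L$, which proves the claim.

The sequence $\{T\theta_l\}$ is weakly null in $\ell^j$, and the $l$th coordinate of $T\theta_l$ equals $P(\theta_l)\ge1/2$. A weakly null sequence in $\ell^j$ that is bounded away from zero has a subsequence equivalent to the unit vector basis and with complemented closed span [16, Sections 1.a and 2.a]. So there are an infinite set $I$ and a bounded operator $R:\ell^j\to\ell^j(I)$ with $RT\theta_l=e_l$ for $l\in I$.

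Thus $RTS$ is the identity on $\ell^j(I)$. It follows that $\{\theta_l\}_{l\in I}$ is equivalent to the unit vector basis of $\ell^j$, and that $SRT$ is a projection onto its closed span. ■

**Theorem 6.2 (Spaces in which smooth scalarization exceeds linear scalarization).** *For a separable reflexive space $Z$, the following are equivalent:*

(i) *Some cone in $Z$ is $C^\infty$-scalarizing but not linearly scalarizing.*

(ii) *$Z$ contains a complemented subspace isomorphic to $\ell^j$ for some odd $j\ge3$.*

*When* (ii) *holds, the cone in* (i) *can be chosen so that polynomials of degree $j$ suffice.*

*Proof.* Assume (i). By Theorem 3.2(i) and Lemma 2.3(ii), the cone contains a normalized weakly null sequence. It also admits an increasing $C^\infty$ function satisfying (2). Theorem 6.1 gives (ii).

Conversely, write $Z=\ell^j\oplus Y$, and let $\Theta:=\ell^j_+\times\{0\}$. This cone contains a normalized weakly null sequence, so it is not linearly scalarizing.

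Let $A$ be nonempty, closed, and quasibounded from below. Then $\|x_-\|$ and $\|y\|$ are bounded for $(x,y)\in A$. For $c\in\ell^\infty$ and $y^*\in Y^*$ of norms at most $1/2$, consider the strictly increasing polynomial

$$u_{c,y^*}(x,y):=\langle z_0^*,(x,y)\rangle+\sum_n(1+c_n)x_n^j+\langle y^*,y\rangle.$$

These polynomials are uniformly coercive on $A$ and uniformly bounded at any fixed point. Minimizing any of them on $A$ thus reduces to minimizing it on one fixed set $A':=A\cap R\mathbb B$.

Since $j$ is odd, the Mazur map $\Phi(x,y):=((x_n^j)_n,y)$ is a homeomorphism of $Z$ onto $\ell^1\oplus Y$. The set $\Phi(A')$ is closed and bounded. Apply Theorem 2.1 to $u_{0,0}\circ\Phi^{-1}$ on this set. The resulting perturbation is a small pair $(c,y^*)$ for which $u_{c,y^*}$ attains its minimum on $A'$, and hence on $A$. ■

Recall that a basis is *subsymmetric* if it is unconditional and equivalent to each of its subsequences. The canonical bases of reflexive Orlicz and Lorentz sequence spaces are examples.

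**Corollary 6.3 (Sequence spaces).** *Let $Z$ be reflexive with a normalized subsymmetric basis, and order $Z$ coordinatewise. The positive cone is $C^\infty$-scalarizing if and only if the basis is equivalent to the unit vector basis of $\ell^j$ for some odd $j\ge3$.*

*Proof.* The basis is weakly null, so necessity follows from Theorem 6.1. Sufficiency follows from Theorem 4.2. ■

## 7. Consequences for set-valued optimization

Let

$$\operatorname{epi}F_\Omega:=\{(x,z)\mid x\in\Omega,\ z\in F(x)+\Theta\},$$

and let $\widehat N$ denote the regular (Fréchet) normal cone, as in [2].

**Corollary 7.1 (Scalarization and multipliers).** *Let $Z=L^p$ and $\Theta=L^p_+$. Assume that $F(\Omega)$ is nonempty and quasibounded from below, and that either $F(\Omega)$ or $F(\Omega)+\Theta$ is closed. Then* (SP) *has a solution for some function $u$ of the form* (4). *Every solution $(\bar x,\bar z)$ is a minimizer of* (CP) *and satisfies*

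$$(0,-z^*)\in\widehat N\big((\bar x,\bar z);\operatorname{epi}F_\Omega\big)\tag{11}$$

*with the strictly positive multiplier $z^*=\nabla u(\bar z)$.*

*Proof.* Apply Theorem 4.2 to whichever of the two sets is closed. Since $u$ is strictly increasing, its minimizer belongs to $F(\Omega)$, so (SP) has a solution. Any solution $(\bar x,\bar z)$ is a minimizer of (CP), and $u\ge u(\bar z)$ on $F(\Omega)+\Theta$. Differentiability gives $\langle z^*,z-\bar z\rangle\ge-o(\|z-\bar z\|)$ on this set, which implies (11). ■

**Example 7.2 (Multipliers without higher-order scalarization).** Let

$$X=Z=L^p,\qquad\Theta=L^p_+,\qquad F(x)=\{x\},\qquad\Omega=\Sigma.$$

Every feasible pair $(\bar z,\bar z)$ is a minimizer of (CP). It satisfies (11) with the nonzero multiplier $z^*=\bar z^{\,p-1}$, because $\bar z$ minimizes $\|\cdot\|^p$ on $\Sigma+\Theta$.

Suppose now that $p$ is not an odd integer, and that $u$ is strictly increasing and $\lceil p\rceil$ times differentiable. By Theorem 5.3, the optimal value of (SP) is $u(0)$. Every feasible point has a strictly larger value, so (SP) has no solution.

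For $p=2$ this problem has a linear objective, a sign constraint, and one quadratic constraint. The Fermat rule of [2] holds with a nontrivial multiplier at each of its minimizers, yet no twice differentiable strictly increasing function selects any of them.

**Remark 7.3 (Scope of the results).** Definition 3.1 asks for the selection of at least one Pareto point of a closed set. It does not ask for the selection of every Pareto point. Corollary 7.1 assumes closedness of the image or upper image, so it complements the Palais–Smale existence theorem of [2] and does not contain it.

We have not characterized all $C^\infty$-scalarizing cones in $L^p$ for odd $p$, nor all $C^k$-scalarizing cones for $2\le k<p$. Theorem 4.2 settles the positive cone in both ranges, and Theorem 6.1 gives a necessary condition in the first.
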